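# Which Densities Can Be Flown? Sharp Smoothness Thresholds and the Coverage–Energy Frontier for Ergodic Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Ergodic coverage asks for a trajectory that spends time in each region in proportion to a target density. We determine how smooth a planar target must be when the vehicle cannot stop and must pay for acceleration. Every positive $C^\alpha$ density can be covered exactly with finite mean acceleration energy **if and only if $\alpha>2/5$**. Under a hard acceleration ceiling the critical exponent is $1/2$, and under an $L^p$ budget with $p\ge2$ it is $p/(2p+1)$. Above the threshold, a single unit-speed trajectory on the torus attains error $O(\log^2T/T)$ in the spectral ergodic metric at all horizons $T$, which is optimal up to the logarithms. Below the threshold, the best worst-case $W_2$ error at mean energy $E$ has exact order $E^{-(1+\alpha)/(2-5\alpha)}$. The same thresholds hold in smooth domains with strictly enforced no-fly zones, for targets that are smooth near the boundary. The construction uses filtered backprojection in position–heading space. The obstruction is a focusing effect of radial test patterns, and it applies to every method of trajectory design.

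## 1 Introduction

A trajectory $x(t)$ *covers* a probability density $f$ if its occupation measure converges weakly to $f$:

$$\mu_T:=\frac1T\int_0^T\delta_{x(t)}\,dt\ \longrightarrow\ f\qquad(T\to\infty).$$

Aghazadeh, Malekzadeh, Ghasemi and Pishro-Nik [1] design such trajectories by passing a latent radial motion through a learned map. They bound the acceleration energy by two derivatives of the map and prove a Monte Carlo convergence rate. They also measure a trade-off between coverage and energy, and they treat no-fly zones by soft penalties.

A $C^2$ diffeomorphism produces a $C^1$ density, so rougher targets are only approximated in that framework. This raises a question about the vehicle itself. Which targets can it cover exactly with finite energy, and how much energy does a given accuracy cost for the others? A vehicle that may stop can reproduce fine detail by dwelling at selected points. We study vehicles whose speed is bounded below, such as fixed-wing aircraft. The trajectories of [1] have this property on each smooth leg.

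**Our approach: distribute the target over headings.** The following heuristic explains the exponents. Fringes of wavelength $r$ and contrast $A$ can be produced by flying along the bright fringes for a distance $\ell$. Leaving a fringe after that distance takes curvature $r/\ell^2$, so long runs are cheap. However, the fringes may be the spokes of a star. The runs then meet at its center, where their density is amplified by $\ell/r$. Since the target is bounded, $\ell\lesssim r/A$. A fraction $A$ of the flight must therefore have curvature $A^2/r$, giving mean energy $A^5/r^2$. With $A=r^\alpha$, the critical value is $\alpha=2/5$.

**Contributions.**

1. We construct unit-speed trajectories that cover rough targets exactly, with an explicit energy bound and a nearly optimal rate (Theorem 1).
2. We prove an inequality that every coverable density must satisfy (Theorem 2).
3. Together these give the sharp smoothness threshold, including the endpoint for finite $p$ (Theorem 3), and the order of the coverage–energy frontier (Theorem 4).
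4. We extend the threshold to domains with hard no-fly zones (Theorem 5).

**Notation.** The workspace is $\mathbb T=\mathbb R^2/\mathbb Z^2$, except in Theorem 5. Frequencies are $\xi\in2\pi\mathbb Z^2$, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. We write $D=-i\nabla$ and identify densities with measures. The constants $c,C$ may change from line to line.

## 2 Problem Setup

### 2.1 Trajectories and Their Cost

Fix $0<v_-\le1\le v_+<\infty$ and $\nu\ge0$. A trajectory is **stall-free** with these parameters if it consists of legs on which $\dot x$ is absolutely continuous and $v_-\le|\dot x|\le v_+$, with at most $\nu T+O(1)$ breaks between legs up to time $T$. Position and velocity may jump at a break at no cost. This includes the smooth-leg energy convention of [1].

A **cruise trajectory** has $|\dot x|=1$ and no breaks. Our constructions produce cruise trajectories, while our lower bounds apply to all stall-free trajectories.

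For $2\le p\le\infty$, define, with acceleration measured on the legs,

$$\mathcal A_p(x)=\limsup_{T\to\infty}\Big(\frac1T\int_0^T|\ddot x|^p\,dt\Big)^{1/p},\qquad \mathcal A_\infty(x)=\operatorname{ess\,sup}|\ddot x|,\qquad \alpha_p=\frac1{2+1/p}.$$

Thus $\mathcal A_2^2$ is the mean acceleration energy, $\alpha_2=2/5$ and $\alpha_\infty=1/2$. A cruise trajectory with $\mathcal A_\infty<\infty$ is a path of a Dubins vehicle [15].

We measure coverage in $W_2$ and in the ergodic metric of Mathew and Mezić [2],

$$\|\sigma\|_{\rm erg}^2=\sum_\xi\langle\xi\rangle^{-3}|\hat\sigma(\xi)|^2 .$$

### 2.2 Flows in Position and Heading

Give $\mathbb M=\mathbb T\times(\mathbb R/2\pi\mathbb Z)$ its uniform probability measure. Put $e=(\cos\theta,\sin\theta)$ and $e^\perp=\partial_\theta e$. A **flow** is a pair of smooth real functions $(F,J)$ on $\mathbb M$ with $F>0$ and

$$e\cdot\nabla_xF+\partial_\theta J=0. \tag{1}$$

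Its spatial density is $\rho_F=\frac1{2\pi}\int F\,d\theta$.

A **sortie** of the flow starts at a uniformly random point of $\mathbb M$ and follows the vector field $(Fe,J)$ for a latent time $s\in[0,S]$. Physical time is defined by $dt=F\,ds$. A sortie therefore has unit speed and curvature $J/F$.

By (1), the vector field is divergence-free. Hence the state is uniform at every latent time, including the last, and

$$\mathbb E\int\delta_{x(t)}\,dt=S\rho_F,\qquad \mathbb E\int|\ddot x|^p\,dt=S\int_{\mathbb M}|J|^pF^{1-p}\quad(p<\infty). \tag{2}$$

## 3 Theoretical Guarantees

### 3.1 Acceleration Bound and Convergence Rate

Let $\phi$ be smooth and radial, with $\phi=1$ on $|\xi|\le1$ and $\phi=0$ on $|\xi|\ge2$. For a continuous density $f$, put $f_{\le j}=\phi(2^{-j}D)f$ and $f_j=f_{\le j}-f_{\le j-1}$. Then $f_{\le0}=1$. Define the Besov quantity

$$\mathcal B_p(f)=1+\sum_{j\ge1}2^{j\alpha_p}\|f_j\|_\infty .$$

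**Theorem 1 (Exact coverage at unit speed).** *Let $2\le p\le\infty$, and let $f\ge m>0$ be a continuous density with $\mathcal B_p(f)<\infty$. Some cruise trajectory covers $f$ and satisfies*

$$\mathcal A_p(x)\le C_{m,p}\,\mathcal B_p(f)^{1/\alpha_p},\qquad \|\mu_T-f\|_{\rm erg}\le C_{f,p}\frac{\log^2T}{T}\quad\text{for all }T\ge2 .$$

The proof is in Appendices A and B.

**Interpretation.** The mean energy is at most $C_m\mathcal B_2(f)^5$, so it is controlled by two fifths of a derivative of the target.

The rate cannot be improved to $o(1/T)$. Fix $\xi\ne0$, so that $|\hat f(\xi)|<1$. At unit speed, the $\xi$-th Fourier coefficient of $T(\mu_T-f)$ changes by at least a fixed positive amount over every time interval of a suitable small fixed length.

### 3.2 The Star Inequality

Fix a nonzero $\chi\in C_c^\infty((\frac14,\frac12))$ with $0\le\chi\le1$. For an integer $N\ge1$, define on $[-\frac12,\frac12]^2$

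$$\psi_N(y)=\chi(|y|)\cos(N\vartheta(y)),$$

where $\vartheta$ is the polar angle, and extend periodically. This is a smooth version of the Siemens star used to test optical resolution.

For $1/\ell\in\mathbb N$, the function $\psi_{N,\ell}(x)=\psi_N(x/\ell)$ tiles $\mathbb T$ with stars of wavelength comparable to $r=\ell/N$. Writing $\psi=\psi_{N,\ell}$, we have

$$|\psi|\le1,\quad \int\psi=0,\quad \int\psi^2=c_\chi>0,\quad \operatorname{Lip}\psi\le \frac Cr,\quad \Big|\int\psi g\Big|\le Cr\operatorname{Lip}g. \tag{3}$$

For the last bound, rotate each star by $\pi/N$. This reverses its sign and moves points by $O(r)$.

**Theorem 2 (Star inequality).** *Let $f$ be a bounded density, and let $x$ be stall-free with $\mathcal A_p(x)\le a$, where $1\le a<\infty$. There is a constant $C_*$, depending only on $v_\pm$, $\nu$ and an upper bound for $f$, such that*

$$\Big|\int\psi_{N,\ell}\,f\Big|\le\frac{C_*}N \tag{4}$$

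*in each of the following cases.*

*(a) $a\ell N^{1+1/p}\le1$ and $\liminf_TW_2(\mu_T,f)\le\ell/N^2$.*

*(b) $p<\infty$, $x$ covers $f$, and $\ell\le kN^{-1-1/p}$, where $k$ is arbitrary and $N$ is large enough in terms of $k$, $p$ and $x$.*

The proof is in Appendix C. It assumes no regularity of the joint distribution of position and velocity.

### 3.3 The Sharp Threshold

**Theorem 3 (Threshold).** *Let $2\le p\le\infty$ and $0<\alpha<1$.*

*(a) If $\alpha>\alpha_p$, every positive $C^\alpha$ density is covered by a cruise trajectory with $\mathcal A_p<\infty$, at the rate in Theorem 1.*

*(b) If $\alpha<\alpha_p$, or if $\alpha=\alpha_p$ and $p<\infty$, there are densities arbitrarily close to $1$ in $C^\alpha$ that are not covered by any stall-free trajectory with $\mathcal A_p<\infty$, whatever its parameters.*

### 3.4 The Coverage–Energy Frontier

Let $\mathcal F_\alpha$ consist of the continuous densities with $\frac12\le f\le\frac32$ and $|f(x)-f(y)|\le\operatorname{dist}(x,y)^\alpha$ for $x\neq y$.

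**Theorem 4 (Frontier).** *Let $2\le p\le\infty$ and $0\le\alpha<\alpha_p$, and fix $v_\pm,\nu$. For all sufficiently large $a$,*

$$\sup_{f\in\mathcal F_\alpha}\ \inf_{\mathcal A_p(x)\le a}\ \limsup_{T\to\infty}W_2(\mu_T,f)\ \asymp\ a^{-\frac{\alpha_p(1+\alpha)}{\alpha_p-\alpha}} .$$

*The infimum may run over cruise trajectories or over stall-free trajectories with the given parameters. For $p=2$ and energy budget $E=a^2$, the order is $E^{-(1+\alpha)/(2-5\alpha)}$.*

Theorems 3 and 4 are proved in Appendix D.

**Interpretation.** For rough targets, part of the approximation error comes from the dynamics and survives perfect training. The lower bound applies to any family of pushforward designs from [1] with common speed bounds. Varying the speed within a fixed range, or allowing free turnarounds at a fixed rate, changes only the constants.

### 3.5 Hard No-Fly Zones

Let $\Omega\subset\mathbb R^2$ be bounded, open and connected, with smooth boundary. Its holes are the no-fly zones.

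**Theorem 5 (Exact avoidance).** *Let $f\in C^\alpha(\overline\Omega)$ be a positive density that is smooth up to the boundary in a neighborhood of $\partial\Omega$. If $\alpha>\alpha_p$, then $f$ is covered by a cruise trajectory with $\mathcal A_p<\infty$ that never leaves $\Omega$. For each $(p,\alpha)$ in Theorem 3(b), some such $f$ is not covered by any stall-free trajectory with $\mathcal A_p<\infty$.*

The target need not vanish at the boundary. The proof is in Appendix E.

## 4 Comparison with Prior Methods

| | Target | Higher-order dynamics | Coverage guarantee | Lower bound |
|---|---|---|---|---|
| Pushforward maps [1] | Exact for the $C^1$ density induced by the map | Energy on smooth legs | $O(K^{-1/2})$ after $K$ cycles, plus approximation error | None |
| Curve discrepancy [9], planar case | $H^s$, $s>1$ | Unconstrained | $O(L^{-s})$ in $H^{-s}$, with a new curve for each length $L$ | Sharp in length |
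| This paper | Positive $C^\alpha$, $\alpha>\alpha_p$ | Unit speed, all turns charged | $O(\log^2T/T)$ in $H^{-3/2}$, with one curve for all $T$ | Sharp in smoothness and energy |

## 5 Related Work

**Ergodic control.** Spectral coverage originates in [2], and [3] is a recent survey. Time-optimal planning [4], safety constraints [5] and flow matching [6] give ways to synthesize trajectories. Our question, the treatment of turnarounds and the use of independent cycles come from [1]. To our knowledge, earlier work identifies neither a smoothness threshold for exact coverage nor the order of the coverage–energy frontier.

**Approximation by curves.** Measures are approximated by curves with kinematic constraints in [7, 8], with optimal dependence on length in [9], and with Sobolev budgets in [10]. Those budgets apply to a finite curve. Here the length is unlimited, and the remaining error is due to the cost of turning.

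**Lifting and tomography.** Encoding curvature energies by divergence-free fields in position–heading space is an established idea; see [11]. Lemma 1 below is a localized filtered backprojection [13], supplemented by a turning flux. Positivity of backprojections is also a central difficulty in tomographic printing [14].

**Velocity averaging.** Appendix C separates resonant from non-resonant velocities, as in the averaging lemmas of kinetic theory. For (1) with $F,J\in L^2$, the classical lemma gives $\rho_F\in H^{1/4}$ [12]. That necessary condition excludes no Hölder density with $\alpha>1/4$. Our larger exponents come from combining positivity with focusing.

**Vector balancing.** The rate in Theorem 1 uses Banaszczyk's prefix theorem [16] and repeated halving. Halving is standard in discrepancy theory and also underlies kernel thinning [18].

## 6 Conclusion

For a planar vehicle that cannot stop, finite acceleration energy suffices for all positive $C^\alpha$ targets exactly when $\alpha>2/5$. Below that value, tiled stars are the hardest targets, up to constant factors.

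**Limitations and future work.** Theorem 3 leaves the single case $(p,\alpha)=(\infty,\frac12)$ undecided, although Theorem 1 covers the Besov space $B^{1/2}_{\infty,1}$. Theorem 5 gives no convergence rate. The balancing step proves existence, and we make no claim about its running time. We do not treat $p<2$ or dimensions above two.

## Appendix A. Decomposing the Target into Flows

Throughout the appendices, $\beta\in C_c^\infty((-1,1))$ is even and nonnegative, with $\int\beta=1$.

**Lemma 1 (One frequency band).** *There are absolute constants $A_0,C>0$ with the following property. Let $g$ be a real trigonometric polynomial whose frequencies satisfy $\lambda/2\le|\xi|\le2\lambda$ and lie within angle $\pi/3$ of a fixed line through the origin. Suppose $\|g\|_\infty\le A$ with $0<A\le A_0$. Then there is a flow $(F,J)$, with $F$ $\pi$-periodic in $\theta$, such that*

$$\rho_F=1+g,\qquad \tfrac12\le F\le\tfrac32,\qquad \|J\|_{L^p(\mathbb M)}\le C\lambda A^{1/\alpha_p}\quad(2\le p\le\infty).$$

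*For each sortie of this flow, there is a unit vector $e_0$ such that $\dot x\cdot e_0\ge\frac14$ throughout the sortie.*

*Proof.* **Step 1: The formula.** Let $\Gamma(t)=\int_{-\infty}^ts\beta(s)\,ds$. It is even and supported in $(-1,1)$. For a small absolute constant $c_0$, put $N=c_0/A$, $\ell=N/\lambda$ and $A_0=c_0/20$, so that $N\ge20$. Define

$$F=1+\pi\ell\,|D\cdot e^\perp|\,\beta(\ell D\cdot e)\,g,\qquad J=-\frac{i\pi}\ell\operatorname{sgn}(D\cdot e^\perp)\,\Gamma(\ell D\cdot e)\,g .$$

A frequency $\xi$ of $g$ contributes only if $|\xi\cdot e|\le1/\ell\le|\xi|/10$. In that case $\lambda/4\le|\xi\cdot e^\perp|\le2\lambda$, so both symbols are smooth in $\theta$. The first is real and even in $\xi$, and the second is imaginary and odd. Thus $F$ and $J$ are real. Replacing $e$ by $-e$ leaves $F$ unchanged.

The symbol of $\partial_\theta J$ is $-i\pi\ell\,|\xi\cdot e^\perp|\,(\xi\cdot e)\,\beta(\ell\xi\cdot e)$, which proves (1). Substituting $t=\ell\xi\cdot e$ on each of the two contributing arcs gives

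$$\frac1{2\pi}\int_0^{2\pi}\pi\ell|\xi\cdot e^\perp|\beta(\ell\xi\cdot e)\,d\theta=1 .$$

Hence $\rho_F=1+g$.

**Step 2: Uniform bounds.** Choose $\zeta\in C_c^\infty(\mathbb R\setminus\{0\})$ equal to $1$ on $\frac14\le|t|\le2$. We may insert $\zeta(\xi\cdot e^\perp/\lambda)$ into both symbols. Each is then a product of dilates of fixed $C_c^\infty$ functions of the orthogonal coordinates $\xi\cdot e$ and $\xi\cdot e^\perp$, with prefactor $\ell\lambda$ or $1/\ell$ respectively. Their convolution kernels have $L^1(\mathbb R^2)$ norms at most $CN$ and $C/\ell$. For $c_0$ small enough,

$$\|F-1\|_\infty\le CNA=Cc_0\le\tfrac12,\qquad \|J\|_\infty\le CA/\ell .$$

**Step 3: The $L^p$ bound.** Each frequency contributes on a set of headings of measure $O(1/N)$. Parseval's identity gives $\|J\|_2^2\le CA^2/(N\ell^2)$. Therefore

$$\|J\|_p\le\|J\|_\infty^{1-2/p}\|J\|_2^{2/p}\le C\frac A\ell N^{-1/p}\le C\lambda A^{2+1/p}.$$

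**Step 4: Headings.** If $e$ is within $\pi/12$ of the fixed line, then $|\xi\cdot e|\ge|\xi|\cos(5\pi/12)>|\xi|/4$ for every frequency of $g$. So $J=0$ at these headings. By uniqueness for ODEs, the heading of a sortie is either constant or confined to one of the two remaining arcs, each of length $5\pi/6$. Take $e_0$ to be the constant heading or the midpoint of that arc. ∎

**Proposition 1 (Decomposition).** *Under the assumptions of Theorem 1, there are at most countably many flows $(F_i,J_i)$ and weights $w_i>0$ such that*

$$f=\frac m4+\sum_iw_i\rho_{F_i},\qquad \sum_iw_i=1-\frac m4,\qquad \frac m4\le F_i\le C_f,\qquad \|J_i\|_p\le C_m\mathcal B_p(f)^{1/\alpha_p}.$$

*Each $F_i$ is $\pi$-periodic in $\theta$, and all the flows but one come from Lemma 1.*

*Proof.* Write $\mathcal B=\mathcal B_p(f)$, and note that $m\le1$.

**Step 1: High frequencies.** Use a smooth even angular partition of unity to split $f_j=f_{j,1}+f_{j,2}$, where the frequencies of $f_{j,n}$ lie within $\pi/3$ of the $n$-th coordinate axis. Then $\|f_{j,n}\|_\infty\le C_0\|f_j\|_\infty$.

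Let $j_0$ be the least integer with $2^{j_0\alpha_p}\ge C_1\mathcal B/m$, where $C_1=\max(4,8C_0/A_0)$. For $j>j_0$ with $f_j\ne0$, set

$$w_{j,n}=\frac{m\,2^{j\alpha_p}\|f_j\|_\infty}{8\mathcal B},\qquad g_{j,n}=\frac{f_{j,n}}{w_{j,n}} .$$

These weights have total $W\le m/4$. Moreover

$$\|g_{j,n}\|_\infty\le A_j:=\frac{8C_0\mathcal B}m2^{-j\alpha_p}\le A_0 .$$

Lemma 1 gives a flow with density $1+g_{j,n}$ and $\|J\|_p\le C2^jA_j^{1/\alpha_p}\le C_m\mathcal B^{1/\alpha_p}$, uniformly in $j$.

**Step 2: Low frequencies.** Since $\sum_{j>j_0}\|f_j\|_\infty\le m/4$, we have $f_{\le j_0}\ge3m/4$. Put $w_0=1-W-m/4\in[\frac12,1]$ and

$$F_0=\frac{f_{\le j_0}-W-m/4}{w_0}\ge\frac m4,\qquad J_0=e^\perp\cdot\nabla F_0 .$$

Equation (1) holds because $\partial_\theta e^\perp=-e$. By Bernstein's inequality,

$$\|J_0\|_\infty\le C\sum_{j\le j_0}2^j\|f_j\|_\infty\le C2^{j_0(1-\alpha_p)}\mathcal B\le C_m\mathcal B^{1/\alpha_p}.$$

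The weighted densities sum to $f-m/4$. ∎

## Appendix B. Proof of Theorem 1

We use the following result of Banaszczyk [16], as stated in [17, Theorem 7]. Let $y_1,\dots,y_M\in\mathbb R^d$ have Euclidean norm at most $1$, and let $\mathcal K$ be a convex body of standard Gaussian measure at least $1-1/(2M)$. Then there are signs $\varepsilon_i$ such that $\sum_{i\le k}\varepsilon_iy_i\in5\mathcal K$ for every $k\le M$.

A positive measure $\sigma$ on $\mathbb T$ has *growth* $\Lambda$ if $\sigma(B(y,r))\le\Lambda r$ for every ball. Its total mass is then at most $\Lambda$.

**Lemma 2 (Balanced selection).** *For each $k\ge1$, let $(\sigma_k,c_k)$ be a random pair, where $\sigma_k$ has growth $\Lambda$, $c_k\ge0$ and $\mathbb Ec_k\le\bar c$ with $\bar c>0$. One can choose a realization of each pair so that, for every $K$,*

$$\Big\|\sum_{k\le K}(\sigma_k-\mathbb E\sigma_k)\Big\|_{\rm erg}\le C\Lambda\log^2(2K),\qquad \sum_{k\le K}c_k\le4K\bar c .$$

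*Proof.* Split the indices into blocks $n\le k<2n$, with $n=1,2,4,\dots$. It suffices to obtain, within each block, partial sums of norm at most $C\Lambda\log(2n)$ and total cost at most $2n\bar c$.

**Step 1: Reduction to finite dimension.** Let $H_t$ be the heat kernel on $\mathbb T$. For $\sigma$ of growth $\Lambda$ and $R\ge1$,

$$\sum_{|\xi|\le R}|\hat\sigma(\xi)|^2\le C\iint H_{R^{-2}}(x-y)\,d\sigma(x)\,d\sigma(y)\le C\Lambda^2R . \tag{5}$$

Summing over dyadic shells shows that the frequencies $|\xi|>n$ contribute at most $C\Lambda/n$ to $\|\sigma\|_{\rm erg}$. The same holds for $\mathbb E\sigma_k$. These frequencies therefore contribute at most $C\Lambda$ to any partial sum in the block.

Regard $Y(\sigma)=(\langle\xi\rangle^{-1/2}\hat\sigma(\xi))_{|\xi|\le n}$ as a real vector. By (5), $|Y(\sigma)|\le C\Lambda\sqrt{\log(2n)}$. The remaining part of the ergodic norm is

$$\|Y\|_*=\Big(\sum_{|\xi|\le n}\langle\xi\rangle^{-2}|Y_\xi|^2\Big)^{1/2}\le|Y| .$$

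A standard Gaussian vector $G$ has $\mathbb E\|G\|_*^2\le C\log(2n)$. By Gaussian concentration, the $\|\cdot\|_*$-ball of radius $C\sqrt{\log(2n)+\log(2M)}$ has measure at least $1-1/(2M)$.

**Step 2: Halving.** Take $2^q$ independent samples of each pair in the block. By the law of large numbers, for $q$ large we can fix the samples so that, for each $k$, the sample mean of $Y$ is within $\Lambda/n$ of its expectation and the sample mean of the cost is at most $2\bar c$.

Suppose $2^i$ samples remain for each $k$. Pair the samples belonging to the same $k$, and order all $M=n2^{i-1}$ pairs by $k$. Apply Banaszczyk's theorem to the differences of their $Y$-vectors, and keep from each pair the sample indicated by its sign. Every partial sum over $k$ of the sample means changes, in $\|\cdot\|_*$, by at most

$$C\,2^{-i}\Lambda\sqrt{\log(2n)}\,\sqrt{\log(2n)+i}.$$

Reversing all the signs keeps the complementary half and preserves this bound. We may therefore also require that the sum of the mean costs does not increase.

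After the steps $i=q,\dots,1$, one sample remains for each $k$, and the accumulated error is at most $C\Lambda\log(2n)$. ∎

*Proof of Theorem 1.* **Step 1: Connectors.** To join $(x,\theta)$ to $(x',\theta')$, represent $x'-x$ in $[0,1)^2$. Follow the left-turning unit circle at the first state, then a common tangent, then the left-turning unit circle at the second state. This Dubins path has length less than $16$ and curvature at most $1$, and the rule commutes with translations.

Let $H^+(z)$ be the expected unnormalized occupation measure of the connector from $z$ to a uniform state. Define $H^-(z)$ in the same way for the connector from a uniform state to $z$. If $z$ is also uniform, translation invariance shows that $\mathbb EH^\pm(z)$ is the constant density $L$, where $L>0$ is the mean connector length.

**Step 2: Cycles.** Put $\tau=8L/m$ and $S=(1-m/4)\tau$. Choose a flow from Proposition 1 with probability proportional to $w_i$, and run a sortie of latent duration $S$. By (2), its expected occupation measure is $\tau f-2L$.

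A *cycle from $z$ to $z'$* consists of this sortie, preceded by a connector from $z$ and followed by a connector to $z'$. Each end of the sortie is uniformly distributed, so the cycle has expected occupation measure

$$H^+(z)+\tau f-2L+H^-(z'). \tag{6}$$

For $p<\infty$, its expected cost $\int|\ddot x|^p\,dt$ is at most $\bar c=C_{m,p}\mathcal B_p(f)^{p/\alpha_p}$. For $p=\infty$, every cycle has $|\ddot x|\le C_m\mathcal B_\infty(f)^2$, and we assign it cost zero.

Cycles have uniformly bounded length. Each splits into a bounded number of arcs on which $\dot x\cdot e_0\ge\frac14$ for some unit vector $e_0$. For the flows of Lemma 1 this is part of that lemma. For the connectors and the flow $F_0$, it follows from bounded curvature. Such an arc spends time at most $8r$ in any planar disc of radius $r$, and it meets only boundedly many lifts of a ball in $\mathbb T$. Hence all cycle occupation measures, and all $H^\pm(z)$, have a common growth constant.

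**Step 3: Selection.** Fix $z_0$. Apply Lemma 2 with zero costs to $H^+(z)+H^-(z)$, with $z$ uniform. This gives states $z_1,z_2,\dots$ such that

$$\Big\|\sum_{k\le K}\big(H^+(z_k)+H^-(z_k)-2L\big)\Big\|_{\rm erg}\le C\log^2(2K).$$

With these states fixed, apply Lemma 2 again to the random cycles from $z_{k-1}$ to $z_k$. The selected cycles join to form a cruise trajectory.

Let $T_K$ be the time at which cycle $K$ ends. Summing (6) leaves only the bounded extra term $H^+(z_0)-H^+(z_K)$, so

$$\|T_K\mu_{T_K}-K\tau f\|_{\rm erg}\le C\log^2(2K).$$

The zero frequency gives $|T_K-K\tau|\le C\log^2(2K)$. An incomplete cycle has bounded norm by (5). This proves the rate for all $T\ge2$, and convergence of the Fourier coefficients gives weak convergence.

Finally, $\mathcal A_p(x)^p\le4\bar c/\tau$ for $p<\infty$. The bound for $p=\infty$ holds on each cycle. ∎

## Appendix C. Proof of Theorem 2

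Constants here depend only on $v_\pm$, $\nu$ and an upper bound for $f$.

**Step 1: A limiting measure.** Choose times $T_n\to\infty$ along which $W_2(\mu_T,f)$ tends to its lower limit. The empirical laws of $(x,\dot x,\ddot x)$ have bounded second moments. They are therefore tight, and $|\ddot x|$ is uniformly integrable. Let $\Pi$ be a subsequential limit, with spatial marginal $\rho$. In both cases of the theorem,

$$\|\ddot x\|_{L^p(\Pi)}\le a,\qquad W_2(\rho,f)\le\ell/N^2,\qquad N\ell\le1 .$$

Let $\omega$ be the law under $\Pi$ of

$$(y,v,\gamma)=(x/\ell\bmod\mathbb Z^2,\ \dot x,\ \ell\ddot x),$$

and write $\mathcal D=v\cdot\nabla_y$. We need three properties of $\omega$.

First, let $u(y,v)$ be $C^1$ and periodic in $y$. Integrate the time derivative of $\ell u(x/\ell,\dot x)$ over each leg and pass to the limit. Only the endpoint terms remain, so

$$\Big|\int(\mathcal Du+\gamma\cdot\nabla_vu)\,d\omega\Big|\le2\nu\ell\|u\|_\infty\le\frac CN\|u\|_\infty . \tag{7}$$

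Second, consider an optimal coupling of $\rho$ and $f$. Mass of $\rho$ within $b\ell$ of $\ell\mathbb Z^2$ is either matched to a point within $2b\ell$ of that lattice or moved by at least $b\ell$. Therefore

$$\omega\big(\operatorname{dist}(y,\mathbb Z^2)\le b\big)\le Cb^2+\frac1{N^4b^2}\le Cb^2\qquad(b\ge1/N). \tag{8}$$

Third, for every bounded $g\ge0$,

$$\int|\gamma|\,g\,d\omega\le\frac1N\int g\,d\omega+\frac{\|g\|_\infty}{N^2}. \tag{9}$$

For $p=\infty$, this follows from $|\gamma|\le a\ell\le1/N$. For $p<\infty$, use

$$\int_{|\gamma|>1/N}|\gamma|\,d\omega\le N^{p-1}\ell^p\int_{|\ddot x|>1/(N\ell)}|\ddot x|^p\,d\Pi .$$

In case (a), the right side is at most $N^{-2}$. In case (b), it is at most $k^pN^{-2}\int_{|\ddot x|>N^{1/p}/k}|\ddot x|^p\,d\Pi$. By dominated convergence, this is at most $N^{-2}$ for large $N$.

**Step 2: Little time is spent aiming at the center.** Let $\tilde\omega$ be the periodic lift of $\omega$ to $y\in\mathbb R^2$. Put

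$$s=\frac{y\cdot v}{|v|},\qquad h=\frac{y_1v_2-y_2v_1}{|v|}.$$

Thus $|h|$ is the distance from the origin to the tangent line. We have

$$|y|^2=s^2+h^2,\quad \mathcal Ds=|v|,\quad \mathcal Dh=0,\quad |\nabla_vs|=\frac{|h|}{|v|},\quad |\nabla_vh|=\frac{|s|}{|v|}.$$

Define $R(b)=\int e^{-|y|^2}\mathbf 1_{|h|\le b}\,d\tilde\omega$. We claim that

$$R(b)\le Cb\qquad(b\ge1/N). \tag{10}$$

Since $R\le C$, we may assume $b\le1$. Fix a smooth $0\le\eta\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Set

$$w_b(s)=\int_{-\infty}^s\Big(e^{-t^2}-\frac{\sqrt\pi}b\beta(t/b)\Big)dt,\qquad u=\eta(h/b)\,w_b(s).$$

The integrand has total integral zero. Hence $|w_b(s)|$ is a Gaussian tail for $|s|\ge b$, and $(1+|s|)|w_b(s)|\le Ce^{-s^2}$ for all $s$. Also $b|w_b'(s)|\le Ce^{-s^2}$. It follows that

$$|u|\le Ce^{-|y|^2},\qquad |\nabla_vu|\le\frac Cb\,e^{-|y|^2}\mathbf 1_{|h|\le2b},$$

$$\mathcal Du\ge v_-e^{-|y|^2}\mathbf 1_{|h|\le b}-\frac Cb\mathbf 1_{|y|\le3b}.$$

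Apply (7) to the periodization of $u$, and then use (8) and (9). The periodization of $e^{-|y|^2}$ is bounded, so

$$R(b)\le Cb+\frac CN+\frac C{Nb}R(2b)+\frac C{N^2b}\le C_1b+\frac{C_1}{Nb}R(2b),$$

where we may take $C_1\ge1$. For $4C_1/N\le b\le1$, this gives

$$\frac{R(b)}b\le C_1+\frac12\cdot\frac{R(2b)}{2b}.$$

Iterating until the argument exceeds $1$ proves (10) for $b\ge4C_1/N$. Monotonicity of $R$ extends it to $b\ge1/N$.

In particular, $G=\mathbf 1_{|y|\le1/2}(1+N|h|)^{-2}$ satisfies

$$\int G\,d\tilde\omega\le C\sum_{j\ge0}4^{-j}R(2^j/N)\le\frac CN . \tag{11}$$

**Step 3: The other headings average out the star.** Write $\chi=\chi(|y|)$ and $q=|y|^2/|v|$, so that $\mathcal D\vartheta=h/q$. Set $c_1=q\chi$ and $c_2=-q\,\mathcal Dc_1$. These functions are smooth, independent of $N$, and supported in $\frac14<|y|<\frac12$. Define a new test function

$$u=(1-\eta(Nh))\,e^{iN\vartheta}\Big(\frac{c_1}{iNh}+\frac{c_2}{(iNh)^2}\Big).$$

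Since $\mathcal Dh=0$, the terms of order $(Nh)^{-1}$ in $\mathcal Du$ cancel, leaving

$$\mathcal Du=(1-\eta(Nh))\,e^{iN\vartheta}\Big(\chi+\frac{\mathcal Dc_2}{(iNh)^2}\Big).$$

Consequently,

$$|u|\le C,\qquad |\chi e^{iN\vartheta}-\mathcal Du|\le CG,\qquad |\nabla_vu|\le CNG .$$

For the last bound, note that $\vartheta$ does not depend on $v$. Differentiating the functions of $Nh$ gives at most $CNG$. Differentiating $c_1$ and $c_2$ gives at most $C(1+N|h|)^{-1}$ on their support, which is also at most $CNG$ because $|h|\le\frac12$ there.

Now (7), (9) and (11) yield

$$\Big|\int\psi_N\,d\omega\Big|\le C\int G\,d\tilde\omega+\frac CN+CN\Big(\frac1N\int G\,d\tilde\omega+\frac1{N^2}\Big)\le\frac CN .$$

**Step 4: Return to the target.** The left side above equals $|\int\psi_{N,\ell}\,d\rho|$. By (3), replacing $\rho$ with $f$ changes the integral by at most $C(N/\ell)W_2(\rho,f)\le C/N$. This proves (4). ∎

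## Appendix D. Proofs of Theorems 3 and 4

### Proof of Theorem 3

If $f\in C^\alpha$, then $\|f_j\|_\infty\le C2^{-j\alpha}$. For $\alpha>\alpha_p$ this gives $\mathcal B_p(f)<\infty$, so (a) follows from Theorem 1. We prove (b).

**Step 1: Superposing stars.** Consider parameters $(N_i,\ell_i)$ whose wavelengths $r_i=\ell_i/N_i$ satisfy $r_{i+1}\le2^{-i}r_i$. Write $\psi^{(i)}=\psi_{N_i,\ell_i}$ and put

$$f=1+\varepsilon\sum_{i\ge1}r_i^\alpha\psi^{(i)} . \tag{12}$$

We have $\sum_ir_i^\alpha\min(2,Cd/r_i)\le C_\alpha d^\alpha$ for every $d>0$. Hence $\|f-1\|_{C^\alpha}\le C_\alpha\varepsilon$, and $f$ is a positive density for small $\varepsilon$.

Test $f$ against $\psi^{(i)}$ and use (3). The earlier terms contribute $O(r_ir_{i-1}^{\alpha-1})$, and the later terms contribute $O(r_{i+1}^\alpha)$. Thus

$$N_i\int\psi^{(i)}f=\varepsilon\,(c_\chi+o(1))\,N_ir_i^\alpha . \tag{13}$$

**Step 2: Finite $p$.** It suffices to treat $\alpha=\alpha_p$. Let $(k_i)$ take every positive integer value infinitely often. Put $\ell_i=1/\lceil N_i^{1+1/p}/k_i\rceil$, with $N_i$ increasing fast enough for Step 1.

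Along the indices with $k_i=k$, we have $N_ir_i^{\alpha_p}\to k^{\alpha_p}$. If a stall-free trajectory with finite $\mathcal A_p$ covered $f$, then Theorem 2(b) and (13) would give $\varepsilon c_\chi k^{\alpha_p}\le C_*$ for every $k$. This is impossible, because $C_*$ does not depend on $k$.

**Step 3: $p=\infty$.** Let $\alpha<\frac12$ and $\ell_i=1/(iN_i)$. Choose $N_i$ to grow so fast that also $N_ir_i^\alpha=N_i^{1-2\alpha}i^{-\alpha}\to\infty$. If a stall-free trajectory with $\mathcal A_\infty\le a$ covered $f$, then Theorem 2(a) would apply for all $i\ge a$. This contradicts (13). ∎

### Proof of Theorem 4

**Step 1: Upper bound.** For $f\in\mathcal F_\alpha$ and $0<r\le1$, let $g=e^{r^2\Delta}f$. Then $g\ge\frac12$ and $\|\nabla g\|_\infty\le Cr^{\alpha-1}$. Consequently

$$\|g_j\|_\infty\le C\min(2^{-j\alpha},\,2^{-j}r^{\alpha-1}),\qquad \mathcal B_p(g)\le Cr^{\alpha-\alpha_p}.$$

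By Theorem 1, some cruise trajectory covers $g$ with $\mathcal A_p\le Cr^{-(\alpha_p-\alpha)/\alpha_p}$.

Apply the Benamou–Brenier formula [19] to the linear interpolation between $f$ and $g$, whose density is at least $\frac12$. This gives

$$W_2(f,g)\le\sqrt2\,\|f-g\|_{\dot H^{-1}}\le C\sum_{j\ge1}2^{-j(1+\alpha)}\min(1,4^jr^2)\le Cr^{1+\alpha}.$$

Taking $r=(C/a)^{\alpha_p/(\alpha_p-\alpha)}$ proves the upper bound.

**Step 2: Lower bound.** Let $C_*$ be the constant of Theorem 2 for densities bounded by $\frac32$, and put $\kappa=2C_*/c_\chi$. For a large constant $C'\ge2\kappa$, set

$$N=\big\lceil C'a^{\alpha\alpha_p/(\alpha_p-\alpha)}\big\rceil,\qquad \ell=\frac1{\lceil aN^{1+1/p}\rceil},\qquad f=1+\frac\kappa N\psi_{N,\ell}.$$

The wavelength $r=\ell/N$ satisfies $1/r\le2aN^{1/\alpha_p}$. By (3), the Hölder seminorm of $f$ is at most

$$C\kappa N^{-1}r^{-\alpha}\le C\kappa\,a^\alpha N^{-(1-\alpha/\alpha_p)}\le1$$

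when $C'$ is large. Thus $f\in\mathcal F_\alpha$.

On the other hand, $\int\psi_{N,\ell}f=2C_*/N$, which violates (4). By Theorem 2(a), every stall-free trajectory with the given parameters and $\mathcal A_p\le a$ must satisfy

$$\liminf_TW_2(\mu_T,f)>\frac\ell{N^2}\ge\frac1{2aN^{1+1/\alpha_p}}\ge c\,a^{-\frac{\alpha_p(1+\alpha)}{\alpha_p-\alpha}} .\qquad∎$$

## Appendix E. Proof of Theorem 5

Rescale space and time by the same factor, so that $\overline\Omega$ lies in the open unit square, viewed inside $\mathbb T$. Constants may depend on $\Omega$, $f$ and $p$. Steps 1–3 assume $\alpha>\alpha_p$.

**Step 1: Curves along the boundary.** The problem $|\nabla\Psi|=f$, with $\Psi=0$ on $\partial\Omega$ and $\Psi$ increasing inward, is non-characteristic. It has a smooth solution near $\partial\Omega$. Choose $t>0$ so that the collar $U=\{0\le\Psi\le4t\}$ lies inside a larger collar on which this solution exists.

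Choose a small $\varrho>0$ and a nonnegative $Q_0\in C_c^\infty(\Omega)$ such that

$$Q(x,\theta)=Q_0(x+\varrho e^\perp)$$

vanishes for $x$ outside a compact subset of $\Omega$ and equals $1$ for $x\in\Omega\setminus\{\Psi<t/2\}$. The pair $(Q,Q/\varrho)$ solves (1). It describes a family of circles of radius $\varrho$.

Put $f'=f-\varepsilon\rho_Q$, which is positive for small $\varepsilon>0$. Characteristics depend smoothly on the data. So, for small $\varepsilon$, the solution $\Psi'$ of $|\nabla\Psi'|=f'$ with the same boundary condition is smooth on $U$ and satisfies $|\Psi'-\Psi|<t/2$.

Let $0\le\zeta\le1$ be smooth, equal to $1$ on $[0,t]$ and to $0$ on $[2t,\infty)$. Define $g=1-\zeta(\Psi')$ on $U$, $g=1$ on the rest of $\Omega$, and $g=0$ outside $\Omega$. Then $g$ is smooth and $Q=1$ over its support. By the coarea formula, on $\Omega$ we have

$$(1-g)f'\,dx=\int_0^{2t}\zeta(s)\,\mathcal H^1|_{\{\Psi'=s\}}\,ds .$$

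This is a mixture of arclength measures on closed curves in $\Omega$ of uniformly bounded curvature.

**Step 2: Interior flows.** Extend $f'$ to a positive $C^\alpha$ function on $\mathbb T$, and apply Proposition 1 after normalizing it. Treating the constant term as the flow $(1,0)$, we obtain $f'=\sum_iw_i\rho_{F_i}$ with $Z=\sum_iw_i<\infty$. The quantities $\|F_i\|_\infty$ and $\|J_i\|_p$ are uniformly bounded. Set

$$\tilde F_i=gF_i+\frac\varepsilon ZQ,\qquad \tilde J_i=gJ_i-\int_0^\theta F_i(x,\theta')\,e(\theta')\cdot\nabla g\,d\theta'+\frac\varepsilon{Z\varrho}Q .$$

The integral is periodic in $\theta$ because $F_i$ is $\pi$-periodic. Each pair solves (1), and

$$f=(1-g)f'+\sum_iw_i\rho_{\tilde F_i}\quad\text{on }\Omega .$$

Since $Q=1$ over the support of $g$, we have $|\tilde J_i|\le C(1+|J_i|)\tilde F_i$ and $\{\tilde F_i>0\}=\{Q>0\}$. The vector field $(\tilde F_ie,\tilde J_i)$ vanishes outside this set, so the set is invariant. Sorties started there remain over a fixed compact subset of $\Omega$.

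For $S>0$, form a finite measure on unit-speed arcs from two families:

- sorties of $(\tilde F_i,\tilde J_i)$ of latent duration $S$, started according to $w_i$ times the restriction of the uniform measure to $\{Q>0\}$;
- runs of length $S$ along the level curves of $\Psi'$, started according to $(1-g)f'\,dx$.

The total mass of this measure does not depend on $S$. By the computation in (2), the integrated occupation measure is $Sf$. The integrated cost $\int|\ddot x|^p\,dt$ is at most $CS$. For $p=\infty$, all the arcs have curvature at most $C$.

**Step 3: Joining the arcs.** Each endpoint either lies over a fixed compact subset of $\Omega$ or is tangent to one of the level curves. Every such state can be joined to a fixed base state, inside $\Omega$, by a path of uniformly bounded length and curvature.

To see this, first leave a level curve by raising the collar coordinate $\Psi'$ by $t$, using a fixed smooth profile that is flat at its start. This reaches a fixed compact subset of $\Omega$. From there, chain scaled-down Dubins connectors along a finite net of a compact connected subset of $\Omega$. Time reversal gives paths from the base state as well.

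Attach these paths to each arc, sample many arcs independently from the normalized measure, and concatenate them. The connectors take a fraction $O(1/S)$ of the time. By the law of large numbers, and then letting $S\to\infty$, we obtain closed unit-speed loops $\Gamma_n$ through the base state whose occupation measures tend to $f$. Their mean costs are at most $C$; for $p=\infty$, their curvatures are at most $C$.

Traverse the loops in order. Repeat $\Gamma_n$ until the time spent on it exceeds $n$ times the sum of the previously elapsed time and the length of $\Gamma_{n+1}$. During the next stage, $\mu_T$ is a convex combination of the occupation measures of $\Gamma_n$ and $\Gamma_{n+1}$, up to mass $O(1/n)$. For finite $p$, an incomplete loop costs at most $C$ times the length of $\Gamma_{n+1}$. Hence the trajectory covers $f$, stays in $\Omega$, and has $\mathcal A_p<\infty$.

**Step 4: Sharpness.** Fix a disc $B$ with $\overline B\subset\Omega$. In (12), replace $1$ by $\mathbf 1_\Omega/|\Omega|$ and keep only the stars whose cells lie in $B$. For small $\varepsilon$, this gives a positive $C^\alpha(\overline\Omega)$ density that is constant near $\partial\Omega$. Extend it by zero to a bounded density on $\mathbb T$.

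Only cells meeting $\partial\Omega$ contribute to $\int_\Omega\psi^{(i)}$, so this integral is $O(\ell_i)$. Along each subsequence used in the proof of Theorem 3, we have $N_i\ell_i\to0$. Thus (13) holds along those subsequences with $c_\chi|B|$ in place of $c_\chi$, and Theorem 2 gives the same contradiction. ∎
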